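# On the Global Solution of Constrained Separable Least Squares Problems with a Fixed Analytic Model in O(log log(1/ε)) Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known fast rates of variable projection and of its unseparated versions are local, and they deteriorate when the data make the problem degenerate. We show that, for a fixed analytic model, the accuracy ε can be reached globally at the cost of a quadratically convergent iteration, whatever the data. We assume that the nonlinear variables and the data lie in compact sets, and that the model can be evaluated at nearby complex points. The constraints are polynomial in the linear variables and analytic in the others, and they may couple all variables. Then O(log log(1/ε)) evaluations and arithmetic operations give a point that violates the constraints by at most ε. Its objective value exceeds by at most ε that of every feasible point whose linear variables are bounded by 1/ε, provided that such a point exists. No starting point, rank condition, small residual or constraint qualification is needed, and the order of the bound cannot be improved. The constant depends on the model and the range of the data, but not on the individual data. It is not estimated, so the result is a complexity theorem and not a practical solver.

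*Mathematics subject classification:* 65K05, 65Y20, 90C26, 32B05.

*Key words:* Separable nonlinear least squares problem, General constraints, Global optimization, Variable elimination, Weierstrass preparation, Data fitting.

## 1. Introduction

Many data fitting problems ask for parameters $a\in\mathbb R^p$ and $b\in\mathbb R^q$ such that

$$y_i\approx\sum_{j=1}^p a_j\phi_j(b,t_i),\qquad i=1,\dots,m. \tag{1.1}$$

With side conditions, this leads to the constrained separable least squares problem

$$\min_{a\in\mathbb R^p,\ b\in B}\ \psi(a,b,w)=\tfrac12\|y(b,w)-\Phi(b,w)a\|_2^2\quad\text{s.t.}\quad g_i(a,b,w)\le0,\quad i=1,\dots,l. \tag{1.2}$$

Here $B$ is a box. The data vector $w$ collects whatever changes from one instance to the next, such as observations, sampling points and bounds in the constraints.

The variable projection method of Golub and Pereyra [8, 9] eliminates $a$ by linear least squares. Kaufman [11] simplified its Jacobian, and Ruhe and Wedin [19] compared the asymptotic rates of both versions with that of the Gauss-Newton method. Constraints of special forms are treated in [12, 21]. Liu and Yuan [15] pointed out that elimination is hard to use when the constraints do not share the separability of the objective. They reproduced the rates of variable projection without eliminating $a$, and proposed this as a route to general constraints. Their quadratic convergence theorem concerns an unconstrained problem, started near a zero-residual solution at which the approximate Hessian is positive definite. Recent estimates of the region of convergence can be found in [10, 16].

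Hypotheses of this kind fail, or nearly fail, for some data. Two exponents may merge, an amplitude may vanish, or active constraints may become dependent. The region of fast convergence then shrinks, and outside it a local method may stop at a poor stationary point. We ask whether this loss of speed belongs to the problem or only to the methods.

We prove that, as far as the dependence on the accuracy and the data is concerned, it belongs to the methods. Let the model be analytic in $(b,w)$, let $w$ range over a compact set, and let the $g_i$ be polynomial in $a$. Then (1.2) can be solved globally to accuracy $\varepsilon$, in the sense of Definition 2.1, with

$$O(\log\log(1/\varepsilon)) \tag{1.3}$$

arithmetic operations and evaluations of the model at complex points. One constant serves for all data (Theorem 3.2). The same bound holds for a program that knows the model only through its values, although that program has no stopping test (Theorem 3.3). For a fixed model, numbers of $O(\log(1/\varepsilon))$ bits suffice (Theorem 3.4). The constants come from compactness and Noetherian arguments and may be enormous.

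The closest earlier results are those of Renegar [17, 18], who obtained (1.3) for polynomial problems of fixed size and showed that this order is optimal. For analytic models one can first approximate by polynomials of degree $O(\log(1/\varepsilon))$, but the cost is then a power of $\log(1/\varepsilon)$. Deflation [14] restores quadratic convergence near one isolated singular solution, and clusters of zeros of analytic systems of corank one are treated in [7]. We know of no earlier bound (1.3) for analytic problems in several variables that is both global and uniform in the data.

Our elimination scheme, including the normalization in Lemma 2.6, is adapted from the quantifier elimination of Denef and van den Dries [4]. Its use for smaller classes of functions closed under Weierstrass division goes back to van den Dries [6]. The main new step is to show that the functions which can be evaluated along a rapidly convergent sequence, at constant average cost per term, form such a class. We also use a descent to smooth hypersurfaces as in Wilkie [20], a perturbation of the equations in the spirit of Canny [3], and Levin's universal search [13].

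Section 2 develops the framework and states the algorithms. Section 3 proves the complexity bounds. Examples and lower bounds are given in Section 4, and the limitations are discussed in Section 5.

## 2. An Elimination Framework

### 2.1. Assumptions and cost

We write $|x|=\max_i|x_i|$ for real or complex vectors, and

$$\varepsilon_k=2^{-2^k},\qquad\text{so that}\quad\varepsilon_{k+1}=\varepsilon_k^2 .$$

**Assumption 2.1.** *We have $B=[-1,1]^q$, and $w$ ranges over a compact set $W\subset\mathbb R^e$. The $g_i$ are polynomials in $a$ of degree at most $d$, where $d\ge2$. Their coefficients, and the entries of $y$ and $\Phi$, are holomorphic functions of $(b,w)$ on an open set $\Omega\subset\mathbb C^{q+e}$ containing $B\times W$, and are real at real points.*

We call these the *model functions*. Any functions that are real analytic near $B\times W$ have such extensions. An equality constraint is written as two inequalities. A bounded linear variable that enters a constraint analytically, but not polynomially, can be listed among the $b_j$.

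**Definition 2.1.** Let $\mathcal F_\varepsilon(w)$ be the set of feasible points of (1.2) with $|a|\le1/\varepsilon$, and suppose that it is not empty. A point $(\hat a,\hat b)\in\mathbb R^p\times B$ is an *$\varepsilon$-solution* if

$$g_i(\hat a,\hat b,w)\le\varepsilon\quad(i=1,\dots,l),\qquad \psi(\hat a,\hat b,w)\le\min_{\mathcal F_\varepsilon(w)}\psi+\varepsilon .$$

A *program* is a finite deterministic program with rational constants, for a random access machine that stores real numbers. An *operation* is an arithmetic operation, a comparison, a memory access, or an evaluation of the model functions at one complex point. Evaluation outside $\Omega$ and division by zero return $0$. No derivatives are supplied.

The constants in $O(\cdot)$, and the threshold in the phrase "for large $k$", may depend on the functions, compact sets and integers fixed beforehand. They never depend on the input of a program.

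### 2.2. Motivation

Consider the function $(b_2-f_1(b_1))^2+wf_2(b_1)$ with a tiny $w>0$. It has a curved and almost flat valley, along which a descent method may need many steps. If we eliminate $b_2$ and then divide by $w$, the small parameter disappears. This suggests eliminating all the variables, one at a time, and rescaling after each elimination.

There are three obstacles. First, an equation cannot be solved smoothly for a variable near a multiple root. We therefore replace it by its Weierstrass polynomial, whose coefficients remain analytic. Second, an equation may vanish identically for some data, so the rescaling has to be analytic as well. Third, every elimination introduces an inner iteration, and the costs of nested iterations multiply. We avoid this by advancing all the iterations together. The next definition expresses what is needed for that.

### 2.3. Trackable functions

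For an integer $s\ge1$, an *$s$-sequence* is a sequence $x_0,x_1,\dots$ in $\mathbb C^n$ with

$$|x_j-x_k|\le\varepsilon_k^{1/s}\qquad(j\ge k).$$

A program works *on line* if in stage $k$ it reads $x_k$ and writes its $k$-th output, and stages $0,\dots,k$ together take $O(k+1)$ operations.

**Definition 2.2.** A holomorphic function $f$ on an open set $U\subset\mathbb C^n$ is *trackable* if, for every compact $K\subset U$ and every $s$, there is an on-line program with the following property. On every $s$-sequence in $K$, its $k$-th output is within $\varepsilon_k^s$ of $f(x_k)$ for large $k$. We call it a *tracker of order $s$*. A map is trackable if its components are.

We shall use three observations.

**(R1)** A constant input sequence gives $f(x)$ within $\varepsilon_k^s$ in $O(k)$ operations. A finite $s$-sequence can be continued by repeating its last term, so a tracker is correct as long as the inputs read so far are admissible.

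**(R2)** If the inputs are available or admissible only from stage $k_1$ on, we wait until that stage and then feed $x_{k_1}$ to the tracker $k_1+1$ times. This costs $O(k_1)$ operations. In particular, suppose that a sequence converges to a point of a fixed compact subset of $U$, with error $O(\varepsilon_k^\theta)$ for large $k$ and a fixed $\theta>0$. Then it can be fed to a tracker of any order $s>1/\theta$.

**(R3)** Trackability is a local property. Indeed, cover $K$ by finitely many rational boxes such that $f$ is trackable near each doubled box. At a fixed large stage, select a box that contains the input. All later inputs lie in its double.

**Lemma 2.1.** *The model functions, and rational functions with coefficients in $\mathbb Q(i)$, are trackable on their domains. Compositions and partial derivatives of trackable functions are trackable. If $f(x,z)$ is trackable near $(x_0,z_0)$, $f(x_0,z_0)=0$, and the square matrix $f_z(x_0,z_0)$ is nonsingular, then the implicit function $z=\gamma(x)$ is trackable near $x_0$.*

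*Proof.* The functions in the first sentence are evaluated directly. Holomorphic functions are Lipschitz on compact sets. Hence, by (R2), a composition is tracked by feeding the outputs of one tracker to another, both of sufficiently high order. For a derivative, put $h=\varepsilon_k^{s+1}$ and run two trackers of order $2s+2$ on the sequences $x_k$ and $x_k+he_i$. The difference quotient has error $O(h)$.

For the implicit function, choose a ball $X$ about $x_0$ and $r>0$ such that the Newton map $z\mapsto z-f_z^{-1}f$ is defined and does not increase $|z-\gamma(x)|$ when $x\in X$ and $|z-\gamma(x)|<r$. Its $J$-fold iterate $N_J$ is trackable on this set, and on compact subsets

$$|N_J(x,z)-\gamma(x)|=O\big(|z-\gamma(x)|^{2^J}\big).$$

Let $x_k$ be an $s$-sequence in a compact subset of $X$, and fix $J$ with $2^J\ge2s(s+1)$. We produce $z_k$ with

$$|z_k-\gamma(x_k)|\le\varepsilon_k^s. \tag{2.1}$$

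At a fixed large initial stage, $z_k$ is read from a finite table of rational approximations to $\gamma$. In each later stage we feed $(x_k,z_{k-1})$ to a tracker of order $3s$ for $N_J$, and call the output $z_k$.

If (2.1) holds up to stage $k-1$, then $|z_{k-1}-\gamma(x_k)|=O(\varepsilon_k^{1/(2s)})$, and the same bound holds at the earlier stages. The inputs so far therefore form a $3s$-sequence in a fixed compact set. Thus $|z_k-\gamma(x_k)|=O(\varepsilon_k^{s+1})$. The constant does not depend on the initial stage, so (2.1) follows by induction when that stage is large enough. □

For $u\in\mathbb C^D$, write $P_u(\zeta)=\zeta^D+u^{(1)}\zeta^{D-1}+\dots+u^{(D)}$. The next lemma is an on-line version of the univariate bound of [17].

**Lemma 2.2.** *For every $D$, $s$ and compact $K\subset\mathbb C^D$, there are $\theta>0$ and an on-line program with the following property. Given an $s$-sequence $u_k$ in $K$ with limit $u$, it writes $\tau_k\in\mathbb C^D$ such that $|\tau_k-\tau|\le\varepsilon_k^\theta$ for large $k$, where $\tau$ is one ordering of the roots of $P_u$.*

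*Proof.* We use induction on $D$, the case $D=1$ being trivial. Shift the roots of each $P_{u_k}$ by their mean, which is added back at the end. After enlarging $s$ and $K$, we may assume by (R2) that $u_k^{(1)}=0$. Put

$$\nu(u)=\max_i|u^{(i)}|^{1/i},\qquad \rho_k=\varepsilon_{k-c},$$

where $c$ is a fixed integer with $2^c\ge2sD$. Then $\rho_k^D\ge\varepsilon_k^{1/(2s)}$. A test of the form $\nu(u)\le h$ needs only rational operations.

Start at a fixed large stage. As long as $\nu(u_k)\le\rho_k$, write $\tau_k=0$. In this case $|u^{(i)}|\le2\rho_k^i$, so all roots of $P_u$ are $O(\rho_k)$.

Suppose that the test first fails at stage $k_1$. We find a power of two $h$ with $h/2<\nu(u_{k_1})\le h$. To do so, start from a fixed power of two that bounds $\nu$ on $K$. For $j=k_1,k_1-1,\dots,0$, replace $h$ by $h\varepsilon_j$ whenever $\nu(u_{k_1})\le h\varepsilon_j$. This takes $O(k_1)$ operations.

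For $k\ge k_1$ put $v_k^{(i)}=u_k^{(i)}/h^i$. Since $h>\rho_{k_1}\ge\rho_k$,

$$|v_j-v_k|\le\varepsilon_k^{1/s}\rho_k^{-D}\le\varepsilon_k^{1/(2s)}\qquad(j\ge k\ge k_1).$$

The point $v_{k_1}$ lies in the compact set $V=\{v: v^{(1)}=0,\ \frac12\le\nu(v)\le1\}$.

For $v\in V$, the polynomial $P_v$ has at least two distinct roots. It is therefore a product of two coprime monic polynomials of lower degree. The Jacobian of the product map is their nonsingular Sylvester matrix. By Lemma 2.1, the factors extend to trackable functions near $v$. Finitely many such neighborhoods cover $V$, and we select one as in (R3).

Feed $v_k$ to trackers for the factors, and their outputs to the two root finders given by the induction hypothesis. By (R2), catching up at stage $k_1$ costs $O(k_1)$ operations, and this happens only once. Finally, multiply the computed roots by the bounded number $h$. □

**Lemma 2.3.** *Let $\Delta$ be a closed disc whose interior contains the roots of $P_{u_0}$, and let $f(x,\zeta)$ be trackable near $\{x_0\}\times\Delta$. Then*

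$$I(x,u)=\frac1{2\pi i}\oint_{\partial\Delta}\frac{f(x,\zeta)}{P_u(\zeta)}\,d\zeta$$

*is trackable near $(x_0,u_0)$.*

*Proof.* Work in a small neighborhood in which the roots of $P_u$ stay in a fixed smaller disc. Let $(x_k,u_k)$ be an $s$-sequence there. Lemma 2.2 gives approximate roots $\tau_k$, and we may take $\theta\le1/s$. In stage $k$ put

$$P=P_{u_k},\qquad A(\zeta)=\prod_{i=1}^D(\zeta-\tau_k^{(i)}),\qquad S=\sum_{j=0}^{J-1}(A-P)^jA^{J-1-j},$$

where $J$ is fixed with $J\theta\ge s+1$. The coefficients of $A-P$ are $O(\varepsilon_k^\theta)$, and $PS=A^J-(A-P)^J$. With $h=\varepsilon_k^{s+1}$, it follows that

$$1/P=S/A^J+O(h)\quad\text{on }\partial\Delta .$$

List the $DJ$ roots of $A^J$ in a fixed order. Move them one after another by amounts in $\{0,2h,\dots,2(DJ-1)h\}$, so that the new points $\zeta_1,\dots,\zeta_{DJ}$ are at least $h$ apart. This is possible because each earlier point excludes at most one choice. Replacing $A^J$ by $\prod_i(\zeta-\zeta_i)$ changes the integrand by $O(h)$. The residue theorem gives

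$$I(x_k,u_k)=\sum_{i=1}^{DJ}\frac{f(x_k,\zeta_i)S(\zeta_i)}{\prod_{j\ne i}(\zeta_i-\zeta_j)}+O(h). \tag{2.2}$$

For each $i$, the points $(x_k,\zeta_i)$ converge with error $O(\varepsilon_k^\theta)$ as $k$ grows. By (R2), $DJ$ trackers for $f$ supply the values in (2.2) within $h^{DJ}$. The sum is then obtained with error $O(h)$ by a bounded number of further operations per stage. □

**Lemma 2.4.** *Let $f(x,\zeta)$ be trackable near $(x_0,\zeta_0)$, and let $f(x_0,\cdot)$ have a zero of finite order $D\ge1$ at $\zeta_0$. Then $f=QP$ near this point, where $Q$ is trackable and has no zeros, $P$ is monic of degree $D$ in $\zeta$ with trackable coefficients, and $P(x_0,\zeta)=(\zeta-\zeta_0)^D$.*

*If $G$ is also trackable near $(x_0,\zeta_0)$, then the quotient and remainder of $G$ on division by $P$ are trackable. So is $\prod_\tau G(x,\tau)$, the product being over the roots of $P(x,\cdot)$ with multiplicities.*

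*Proof.* Let $P_{u_0}=(\zeta-\zeta_0)^D$ and let $u$ be near $u_0$. Cauchy's formula on a small circle about $\zeta_0$ gives $G=Q_GP_u+R_G$, where

$$Q_G=\frac1{2\pi i}\oint\frac{G(x,t)\,dt}{P_u(t)(t-\zeta)},\qquad R_G=\frac1{2\pi i}\oint\frac{G(x,t)}{P_u(t)}\,\frac{P_u(t)-P_u(\zeta)}{t-\zeta}\,dt .$$

Here $R_G$ is a polynomial of degree less than $D$ in $\zeta$. By Lemma 2.3, $Q_G$ and the coefficients of $R_G$ are trackable.

Take $G=f$. At $(x_0,u_0)$ we have $R_f=0$ and $Q_f(\zeta_0)\ne0$. Differentiation in a direction $\dot u$ gives $0=\dot Q_fP_{u_0}+Q_f\dot P+\dot R_f$. If $\dot R_f=0$, then $\dot P$ has a zero of order $D$ and degree less than $D$, so $\dot u=0$. Thus $R_f(x,u)=0$ defines a trackable implicit function $u(x)$. Substituting it gives the factorization and the division.

The product is a polynomial with rational coefficients in the power sums

$$\sum_\tau G(x,\tau)^j=\frac1{2\pi i}\oint G^j\,\frac{\partial_\zeta P}{P}\,d\zeta,\qquad j=1,\dots,D,$$

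and these are trackable by Lemma 2.3. □

Call a point *trackable* if its coordinates are trackable as constant functions. The next lemma allows us to keep all program constants rational.

**Lemma 2.5.** *Suppose that a family of trackable functions on a ball about $\xi\in\mathbb C^r$ vanishes at $\xi$. Then the family has trackable common zeros arbitrarily close to $\xi$.*

*Proof.* We use induction on $r$. If all the functions vanish identically, which is the case for $r=0$, take a rational point. Otherwise some member of the family has a partial derivative $f$, possibly of order zero, with $f(\xi)=0$ and $\nabla f(\xi)\ne0$. By Lemma 2.1, near $\xi$ the set $\{f=0\}$ is the graph of a trackable function of $r-1$ coordinates. Restrict the family to this graph, which contains $\xi$, and apply the induction hypothesis. □

**Lemma 2.6.** *Let $G(z,\omega)$ be trackable and not identically zero near $(z_0,\omega_0)$. Then, near this point,*

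$$G(z,\omega)=\sum_{i=1}^Lc_i(\omega)U_i(z,\omega), \tag{2.3}$$

*where the $c_i$ and $U_i$ are trackable, and the germs of $U_1(\cdot,\omega_0),\dots,U_L(\cdot,\omega_0)$ at $z_0$ are linearly independent.*

*Proof.* We first allow arbitrary constants. Let $\mathcal R_n$ consist of the germs at $0\in\mathbb C^n$ of the functions $f(\cdot,\xi)$, where $\xi$ is any complex vector and $f$ is trackable near $(0,\xi)$. By Lemma 2.1, this is a local ring containing $\mathbb C$, closed under differentiation and linear substitutions. Lemma 2.4 holds in it, since $\xi$ can be treated as part of $x$.

The ring $\mathcal R_n$ is Noetherian. Indeed, $\mathcal R_0=\mathbb C$. If $f$ is a nonzero element of a proper ideal of $\mathcal R_n$, then after a linear substitution Lemma 2.4 shows that $\mathcal R_n/(f)$ is a finite $\mathcal R_{n-1}$-module. By induction the ideal is finitely generated.

Translate $(z_0,\omega_0)$ to the origin and expand $G=\sum_\alpha G_\alpha(\omega)z^\alpha$. The coefficients generate an ideal in the ring of germs in $\omega$. Choose a minimal generating set $c_i=G_{\alpha_i}$, $i=1,\dots,L$.

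Let $\mathfrak a$ be the ideal generated by the $c_i$ in the ring of germs in $(z,\omega)$, and let $\mathfrak m$ be the maximal ideal of that ring. Repeated division by the coordinates $z_j$ gives Taylor's formula within the ring. Hence $G\in\mathfrak a+\mathfrak m^j$ for every $j$. Krull's intersection theorem states that $\bigcap_j(\mathfrak a+\mathfrak m^j)=\mathfrak a$ in a Noetherian local ring. This gives (2.3).

Comparing coefficients of $z^{\alpha_j}$, we get $\sum_ic_i\,(U_{i,\alpha_j}-\delta_{ij})=0$. By minimality no factor $U_{i,\alpha_j}-\delta_{ij}$ is a unit. Thus $U_{i,\alpha_j}(0)=\delta_{ij}$, which proves the independence.

It remains to remove the arbitrary constants. In the original coordinates, $c_i=\hat c_i(\cdot,\xi)$ and $U_i=\hat U_i(\cdot,\xi)$ for one vector $\xi$, where $\hat c_i$ and $\hat U_i$ are trackable on a product of balls. For each rational $(z,\omega)$ in these balls, the function

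$$\xi'\mapsto G(z,\omega)-\sum_i\hat c_i(\omega,\xi')\hat U_i(z,\omega,\xi')$$

is trackable and vanishes at $\xi$. Replace $\xi$ by a nearby trackable common zero, given by Lemma 2.5. Then (2.3) holds at all rational points, and hence everywhere by continuity. Linear independence persists, because it is an open condition. □

### 2.4. The algorithms

Consider a system

$$G_j(z,w,\eta_j)=0,\qquad j=1,\dots,n, \tag{2.4}$$

with unknown $z$ in a compact set $K\subset\mathbb C^n$, parameter $w$ in a compact set $W$, which may be complex here, and $\eta\in[0,1]^n$. We call it *monic* if each $G_j$ is a monic polynomial of positive degree in $\eta_j$, with coefficients trackable near $K\times W$. The numbers $\eta_j$ will be small perturbations.

The following preparation is made once for the system. Write $\omega=(w,\eta_1)$. At a base point $(z_0,\omega_0)\in K\times W\times[0,1]$, apply Lemma 2.6 to $G_1$ and put

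$$H(z,\omega,v)=\sum_{i=1}^Lv_iU_i(z,\omega),\qquad \Sigma=\{v\in\mathbb C^L:|v|=1\}.$$

For $v_0\in\Sigma$, the germ of $H(\cdot,\omega_0,v_0)$ at $z_0$ is not zero. After a rational linear change of coordinates to $(z',\zeta)\in\mathbb C^{n-1}\times\mathbb C$, it has a finite order $D\ge0$ in $\zeta$. Lemma 2.4 gives

$$H=Q\,P(z',\zeta,\omega,v)$$

near $(z_0,\omega_0,v_0)$, where $P=1$ if $D=0$. For $D\ge1$ define the *reduced system* by

$$G_j'(z',\omega,v,\eta_j)=\prod_{\tau:\ P(z',\tau,\omega,v)=0}G_j(z',\tau,w,\eta_j),\qquad j=2,\dots,n. \tag{2.5}$$

By Lemma 2.4 it is again monic. It has $n-1$ unknowns, and its parameter is $(\omega,v)$.

A *chart* is a compact neighborhood $Z'\times\Delta\times\Theta$ of $(z_0,\omega_0,v_0)$ near which all of this holds, with $Q\ne0$ and all roots of $P$ in $\Delta$. Here $\Delta$ is a disc, and $Z'$ and $\Theta$ are rational boxes for $z'$ and $(\omega,v)$.

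Since $\Sigma$ is compact, $(z_0,\omega_0)$ has a neighborhood $Z_0\times\Omega_0$, a product of closed rational boxes near which (2.3) holds, such that finitely many charts cover $Z_0\times\Omega_0\times\Sigma$. We call $Z_0\times\Omega_0$ a *piece*. Fix finitely many pieces covering $K\times W\times[0,1]$, and prepare each reduced system in the same way on $Z'\times\Theta$.

The integers $M$ and $s'$ below are fixed in the proof of Proposition 3.1.

**Algorithm 2.1. (Elimination)**

**Step 1** *Given $w$, $\eta$ and $k$. If $n=0$, return the single point of $\mathbb C^0$. Otherwise perform Steps 2–4 for every piece with $\omega\in\Omega_0$, and return all points listed.*

**Step 2** *Compute $\tilde c$ with $|\tilde c-c(\omega)|\le\varepsilon_k^M$. If $\tilde c=0$, skip the piece. Otherwise divide $\tilde c$ by a component of largest modulus, obtaining $v\in\Sigma$.*

**Step 3** *For every chart of the piece with $D\ge1$ and $(\omega,v)\in\Theta$, apply the algorithm to the reduced system, with input $(\omega,v)$, $(\eta_2,\dots,\eta_n)$ and $k$.*

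**Step 4** *Project each returned point onto $Z'$, obtaining $\tilde z'$. Compute the roots $\tilde\zeta$ of $P(\tilde z',\cdot,\omega,v)$ within $\varepsilon_k^{s'}$. List the points $(\tilde z',\tilde\zeta)$ in the original coordinates.*

Next let $F(x,w)$ be trackable near $[-1,1]^n\times W$ and real at real points, with $W$ real. The polynomial $\pi(t)=(3t-t^3)/2$ maps $[-2,2]$ onto $[-1,1]$, and $\pi(\pm2)=\pi(\mp1)$. We apply it componentwise and define

$$\tilde F(z,w,\lambda)=F(\pi(z),w)+\lambda\sum_jz_j^2,\qquad G_j=\eta_j-\partial\tilde F/\partial z_j. \tag{2.6}$$

This is a monic system on $K=[-2,2]^n$, with parameter $(w,\lambda)\in W\times[0,1]$. Let $\beta$ be the integer that Proposition 3.1 gives for it with $s=1$.

**Algorithm 2.2. (Global Minimization on a Cube)**

**Step 1** *Given $w$ and $k$. Set $E=\{0,\varepsilon_k,\dots,\beta\varepsilon_k\}$ and $\lambda=(\beta+1)\varepsilon_k$.*

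**Step 2** *Apply Algorithm 2.1 to (2.6) for every $\eta\in E^n$.*

**Step 3** *Project the real part of each listed point onto $[-2,2]^n$ and apply $\pi$. Evaluate $F$ within $\varepsilon_k$ at the resulting points, and return one with the least computed value.*

Finally we return to (1.2). For $\rho>0$ put

$$\hat\psi=\rho^d\psi(\alpha/\rho,b,w),\qquad\hat g_i=\rho^dg_i(\alpha/\rho,b,w).$$

These are polynomials in $(\alpha,\rho)$, so they extend to $\rho=0$. This is the place where separability is used. Let the integer $\Lambda\ge1$ bound their absolute values for $|\alpha|\le1$, $b\in B$, $w\in W$ and $0\le\rho\le1$. For $x=(\alpha,b,\sigma)\in[-1,1]^{p+q+l}$ define

$$F(x,w,\rho)=\rho^{2d+3}\hat\psi+\sum_{i=1}^l(\hat g_i+\Lambda\sigma_i^2)^2. \tag{2.7}$$

**Algorithm 2.3. (Constrained Separable Least Squares)**

**Step 1** *Given $w$ and $k$. Set $\rho=\varepsilon_k$.*

**Step 2** *Apply Algorithm 2.2 to (2.7), with parameter $(w,\rho)\in W\times[0,1]$ and index $k+d+3$, obtaining $(\hat\alpha,\hat b,\hat\sigma)$.*

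**Step 3** *Return $(\hat a,\hat b)=(\hat\alpha/\rho,\hat b)$.*

The penalty function (2.7) is extremely ill-conditioned. This does no harm, because $\rho$ is treated as part of the data and our bounds are uniform in the data.

## 3. Convergence Analysis

### 3.1. Correctness of the elimination

**Proposition 3.1.** *Let (2.4) be monic and let $s\ge1$. The integers in Algorithm 2.1, and an integer $\beta$, can be chosen so that the following holds for large $k$ and all $w\in W$.*

*(i) For every $\eta\in[0,1]^n$, the algorithm takes $O(k)$ operations and lists $O(1)$ points.*

*(ii) Call $\eta$ good if every $z\in K$ with*

$$|G_j(z,w,\eta_j)|\le\varepsilon_k^M,\qquad j=1,\dots,n, \tag{3.1}$$

*is within $\varepsilon_k^s$ of a listed point. If $E\subset[0,1]$ is a nonempty set whose points are at least $\varepsilon_k$ apart, then the fraction of $\eta\in E^n$ that are not good is at most $\beta/\#E$.*

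*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $\varepsilon=\varepsilon_k$. Let $d_1$ be the degree of $G_1$ in $\eta_1$, and let $\bar D\ge1$ bound the degrees $D$ of the charts. Put $s'=(s+1)\bar D$. Apply the induction hypothesis with $s'$ to all reduced systems, and let $M'$ bound the resulting exponents. Put

$$M=d_1+\bar D(M'+s'+1).$$

There are finitely many pieces and charts. Step 2 takes $O(k)$ operations by (R1). In Step 4 we feed tracked coefficients of $P$ to the program of Lemma 2.2 and stop at stage $k+O(1)$. This proves (i).

For (ii), fix $w$. For each piece, with base point $z_0$, discard those $\eta_1\in E$ that lie at distance less than $\varepsilon/2$ from a root of the monic polynomial $G_1(z_0,w,\cdot)$. At most $d_1$ values are discarded per piece. For the remaining values, $|G_1(z_0,\omega)|\ge(\varepsilon/2)^{d_1}$. Since $M>d_1$, (2.3) gives

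$$1/|\tilde c|=O(\varepsilon^{-d_1})\quad\text{in every piece with }\omega\in\Omega_0. \tag{3.2}$$

The parameters $(\omega,v)$ of the recursive calls do not depend on $\eta_2,\dots,\eta_n$. For each remaining $\eta_1$, discard those $(\eta_2,\dots,\eta_n)$ that are not good for one of these calls. By induction, the total fraction discarded is $O(1/\#E)$.

Let $\eta$ be one of the remaining vectors, and let $z$ satisfy (3.1). Choose a piece containing $(z,\omega)$. By (2.3) and (3.2),

$$|H(z,\omega,v)|=\frac{|\sum_i\tilde c_iU_i(z,\omega)|}{|\tilde c|}=O(\varepsilon^{M-d_1}).$$

Choose a chart of this piece containing $(z,\omega,v)$, and write $z=(z',\zeta)$ in its coordinates. Since $Q$ is bounded away from zero,

$$|P(z',\zeta,\omega,v)|=O(\varepsilon^{M-d_1}). \tag{3.3}$$

Hence $D\ge1$. As $P$ is monic, one of its roots $\tau$ satisfies $|\zeta-\tau|=O(\varepsilon^{(M-d_1)/D})=O(\varepsilon^{M'+1})$. For each $j\ge2$, the corresponding factor in (2.5) is therefore $O(\varepsilon^{M'+1})$, and the other factors are bounded. Thus $|G_j'|\le\varepsilon^{M'}$ for large $k$.

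It follows that Step 4 treats a point $\tilde z'$ with $|\tilde z'-z'|\le\varepsilon^{s'}$. By (3.3), $|P(\tilde z',\zeta,\omega,v)|=O(\varepsilon^{s'})$. So $\zeta$ is within $O(\varepsilon^{s'/D})=O(\varepsilon^{s+1})$ of a root of this polynomial. Consequently $z$ is within $O(\varepsilon^{s+1})$ of a listed point, and $\eta$ is good for large $k$. □

### 3.2. The global rate

**Theorem 3.1.** *Let $W$ be a compact real set, and let $F$ be trackable near $[-1,1]^n\times W$ and real at real points. For large $k$ and all $w\in W$, Algorithm 2.2 takes $O(k)$ operations and returns $\hat x\in[-1,1]^n$ with*

$$F(\hat x,w)\le\min_{x\in[-1,1]^n}F(x,w)+\varepsilon_{k-1}.$$

*Proof.* The cost follows from Proposition 3.1, because $\#E=\beta+1$ is fixed. The same proposition shows that some $\eta\in E^n$ is good. Let $z^*$ minimize $\tilde F-\eta^Tz$ over $[-2,2]^n$.

If $z_j^*=\pm2$, replace this coordinate by $\mp1$. Then $\pi(z^*)$ is unchanged, and the value changes by $-3\lambda\pm3\eta_j<0$, which is impossible. So $z^*$ is an interior point, and all $G_j$ vanish there. Hence $z^*$ is within $\varepsilon_k$ of a listed point.

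On $[-2,2]^n$, the function $\tilde F-\eta^Tz$ differs from $F(\pi(z),w)$ by $O(\varepsilon_k)$. Therefore $F(\pi(z^*),w)\le\min F+O(\varepsilon_k)$. By Lipschitz continuity, the point selected in Step 3 satisfies a bound of the same form. Since $\varepsilon_k=\varepsilon_{k-1}^2$, the claim follows. □

Our main result is the following.

**Theorem 3.2.** *Under Assumption 2.1 there are a program and a constant $C$, depending only on the model and on $W$, with the following property. For every $k\ge1$ and every $w\in W$ with $\mathcal F_{\varepsilon_k}(w)\ne\emptyset$, the program returns an $\varepsilon_k$-solution of (1.2) in at most $Ck$ operations.*

*Proof.* It suffices to treat large $k$, because an $\varepsilon_{k+1}$-solution is also an $\varepsilon_k$-solution. We use Algorithm 2.3. The function (2.7) is trackable by Lemma 2.1, so the cost is $O(k)$ by Theorem 3.1.

Let $(a^\circ,b^\circ)$ minimize $\psi$ over $\mathcal F_\rho(w)$, with value $\psi^\circ$. At $\alpha=\rho a^\circ$, $b=b^\circ$ and $\sigma_i=(-\hat g_i/\Lambda)^{1/2}$, the sum in (2.7) vanishes. Since $\varepsilon_{k+d+2}=\rho^{2^{d+2}}\le\rho^{3d+4}$, the point $\hat x$ found in Step 2 satisfies

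$$F(\hat x,w,\rho)\le\rho^{3d+3}\psi^\circ+\rho^{3d+4}\le(\Lambda+1)\rho^{2d+3}. \tag{3.4}$$

Every term of (2.7) is nonnegative. The first inequality in (3.4) thus gives $\psi(\hat a,\hat b,w)\le\psi^\circ+\rho$. The second gives, for large $k$,

$$g_i(\hat a,\hat b,w)\le\rho^{-d}(\hat g_i+\Lambda\hat\sigma_i^2)\le(\Lambda+1)^{1/2}\rho^{3/2}\le\rho .\qquad\square$$

In ordinary data fitting the bound $|a|\le1/\varepsilon$ can be dropped, even when no best fit exists. For a single instance, one can also bound the error in the parameters.

**Corollary 3.1.** *Let Assumption 2.1 hold.*

*(i) Suppose that $W$ is a ball in $\mathbb R^m$, that $y(b,w)=w$, that $\Phi$ and the $g_i$ do not depend on $w$, and that (1.2) is feasible. Then $O(k)$ operations, uniformly in $w$, give a point with all $g_i\le\varepsilon_k$ and $\psi\le\psi^*(w)+\varepsilon_k$. Here $\psi^*(w)$ is the infimum over all feasible points.*

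*(ii) Fix $w\in W$. Suppose that (1.2) is feasible and includes a constraint $\|a\|_2^2\le R^2$. Then $O(k)$ operations give a point within $\varepsilon_k$ of the set of global minimizers. In this part the constant may depend on $w$.*

*Proof.* (i) For large $R$, let $\psi_R^*(w)$ be the minimum over feasible points with $|a|\le R$. Both $\psi_R^*$ and $\psi^*$ are halves of squared distance functions, so they are continuous. By Dini's theorem, $\delta(R)=\max_W(\psi_R^*-\psi^*)$ tends to zero.

The function $\delta$ is defined by a first-order formula in polynomials and analytic functions restricted to $B$. By van den Dries [5], such a function is either zero for large $R$ or asymptotic to a constant times a rational power of $R$. Hence $\delta(R)\le R^{-\theta}$ for some $\theta>0$ and large $R$. Apply Theorem 3.2 with index $k+O(1)$.

(ii) On the compact set $\{\|a\|_2^2\le R^2+1\}\times B$, the function $\chi=\max\{0,\psi-\psi^*,g_1,\dots,g_l\}$ is continuous and subanalytic. Its zero set $X^*$ is the set of global minimizers. The Łojasiewicz inequality [1] gives $\operatorname{dist}(\cdot,X^*)=O(\chi^\theta)$ on this set, for some $\theta>0$. Again apply Theorem 3.2 with index $k+O(1)$. □

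### 3.3. Unknown models and finite precision

The preparation in Section 2.4 depends on the model. It need not be supplied, because its outcome is a finite program with rational constants.

**Theorem 3.3.** *For given sizes $m,p,q,e,l,d$ there is a single program with the following property. For every model and set $W$ satisfying Assumption 2.1 there is a constant $C$ such that, on any input $w\in W$ and $k\ge1$ with $\mathcal F_{\varepsilon_k}(w)\ne\emptyset$, its latest output is an $\varepsilon_k$-solution at all times after $Ck$ operations.*

*Proof.* We use universal search [13]. Enumerate all programs and simulate them on the input $(w,k)$ in separate parts of the memory, giving the $j$-th a fraction $2^{-j}$ of the simulated steps. Each fixed program is slowed by a constant factor.

Whenever a simulated program returns a point, test whether it lies in $\mathbb R^p\times B$ and satisfies all $g_i\le\varepsilon_k$. If so, and if its value of $\psi$ is the least among the points accepted so far, output it. The program of Theorem 3.2 finishes within $O(k)$ operations of the simulation. From then on, the latest output is an $\varepsilon_k$-solution. □

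**Theorem 3.4.** *Let $N=2^k$. The program of Theorem 3.2 can be arranged to use only $O(N)$ bits of $w$, $O(\log N)$ values of the model functions, each to $O(N)$ bits, and $O(\log N)$ operations on rational numbers of $O(N)$ bits.*

*Proof.* Prepare Algorithm 2.2 for a compact real neighborhood of $W$, and increase its index by one. Since (2.7) is Lipschitz in $w$, the data can then be rounded to $O(N)$ bits without affecting (3.4). The model functions enter only through trackers of fixed orders, which run for $k+O(1)$ stages. So values with $O(N)$ bits suffice.

In the proof of Lemma 2.1, round each Newton iterate $z_j$ to $O(2^j)$ bits, with error at most $\varepsilon_j^{s+1}$. The estimate (2.1) remains valid. Perform all other operations exactly.

The program consists of a fixed finite number of the components constructed in Section 2. Apart from repeated inputs, counters and choices of boxes, the only numbers carried from one stage to the next are the rounded Newton iterates and the powers of two $\varepsilon_j$ and $h$. These have $O(N)$ bits. Every other number is obtained from them, from the rounded data and from the model values by a bounded number of rational operations. Hence it also has $O(N)$ bits. □

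## 4. Examples and Lower Bounds

We give two applications. No numerical experiments are reported.

**Problem 1. (Exponential data fitting)** Let

$$\phi(a,b;t)=\sum_{j=1}^pa_je^{-b_jt},$$

with $m$ and $p$ fixed and the rates $b_j$ in an interval with rational endpoints. Impose the ball constraint $\|(a,b)-x_c\|_2^2\le r^2$, which is the obstacle to variable projection singled out in [15]. Let $w=(y,t,x_c,r)$ range over a compact set.

For every feasible instance and small $\varepsilon$, Theorem 3.2 gives a point that violates the constraint by at most $\varepsilon$, with a value at most $\varepsilon$ above the global minimum. The cost is $O(\log\log(1/\varepsilon))$. The constant does not depend on the gaps between the rates, the signs or sizes of the amplitudes, the residual, or the spacing of the sampling points. The complex exponential can be evaluated to $N$ bits on compact sets in $N(\log N)^{O(1)}$ bit operations [2]. By Theorem 3.4, the accuracy $2^{-N}$ is therefore reached in $N(\log N)^{O(1)}$ bit operations.

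Without the ball constraint a best fit may not exist. An example is $p=2$ and $y_i=t_ie^{-t_i}$, with at least four distinct sampling points and $1$ inside the interval of rates. For fixed sampling points, Corollary 3.1(i) covers such data too.

**Problem 2. (Peaks in the plane)** Let

$$\phi(a,b;t)=\sum_{j=1}^pa_j\exp(-\|t-\mu_j\|_2^2/\gamma_j),\qquad t\in\mathbb R^2,$$

with $b=(\mu_j,\gamma_j)_{j\le p}$ in a box on which all $\gamma_j>0$. Require $a_j\ge0$ and fix the total mass by $\sum_ja_j\gamma_j=1$. This constraint couples the linear and nonlinear variables. Theorem 3.2 applies uniformly over bounded observations, including those for which peaks coincide or $p$ is larger than necessary.

The next proposition shows that the order in Theorem 3.2 is optimal. It also shows that the constant in Theorem 3.3 must depend on more than a bound for the model functions.

**Proposition 4.1.** *Let $m=2$, $p=q=1$ and $l=0$.*

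*(i) For $\Phi(b)=(1,2b^2)^T$ and $y=(1,1)^T$, every program needs at least a positive constant times $k$ operations to return an $\varepsilon_k$-solution, for large $k$.*

*(ii) Let $\Omega=\{b\in\mathbb C:|b|<2\}$. Suppose that a program, run on $\Phi=(1,0)^T$ and $y=(0,1)^T$, outputs a point of $\mathbb R\times B$ after fewer than $T$ evaluations. Then there is a polynomial model, bounded by $2$ on $\Omega$, for which it outputs the same point with an error in $\psi$ of at least $\frac12\,64^{-T}$.*

*Proof.* (i) The minimum is zero, attained at $a=1$, $b=1/\sqrt2$. If $\hat b\in B$ is rational with denominator $h$, then

$$\psi(\hat a,\hat b)\ge\frac{(2\hat b^2-1)^2}{2(1+4\hat b^4)}\ge\frac1{10h^4}.$$

So an $\varepsilon_k$-solution has $\log_2h\ge2^{k-2}-1$. All numbers in the computation are rational. Initially they have $O(\log k)$ bits, and each operation multiplies the largest length by at most a constant. The claim follows.

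(ii) Choose $b_1,\dots,b_T\in\Omega$ that include $\hat b$ and all evaluation points in $\Omega$. Put

$$f(b)=\tfrac12\,16^{-T}\prod_{j=1}^T(b-b_j)(b-\bar b_j).$$

Then $|f|\le\frac12$ on $\Omega$ and $f\ge0$ on $B$. A monic polynomial of degree $2T$ has maximum modulus at least $2^{1-2T}$ on $[-1,1]$, so $\max_Bf\ge64^{-T}$.

With $y=(0,1-f)^T$ the program receives the same values and outputs the same point, at which $\psi\ge\frac12$. The minimum is at most $\frac12(1-64^{-T})^2\le\frac12-\frac12\,64^{-T}$. □

Thus a bound valid for all models bounded by $2$ on $\Omega$ is at least of order $\log(1/\varepsilon)$. Once the model is fixed, a bound valid for all its data is exponentially smaller.

## 5. Discussions

For a fixed analytic model, with nonlinear variables and data in compact sets, the constrained separable least squares problem can be solved globally, in the sense of Definition 2.1, in $O(\log\log(1/\varepsilon))$ operations. Coupling constraints, large residuals, rank deficiency and nonisolated minimizers do not change this order, and no choice of data can spoil the constant. Separability is used only to allow very large linear variables. Theorem 3.1 itself applies to any analytic family of objectives on a cube.

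The result has clear limitations. The number of charts and the degrees of the Weierstrass polynomials are not estimated, and nothing is claimed about their growth with $m$, $p$ and $q$. The model is evaluated at complex points, and the constraints $g_i\le0$ are met only to within $\varepsilon$. The uniform guarantee concerns objective and constraint values, since minimizers can depend discontinuously on the data. The program of Theorem 3.3 cannot tell when it has succeeded.

Two questions are left open here. One is to obtain the same result with real evaluations only. The other is to find explicit constants for particular models, such as sums of exponentials.
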